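# Prescribing Which Discrete Probability Paths Have Efficient Denoisers, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching can use any tokenwise probability path, but a path is useful only if a network of reasonable size can represent its denoisers. We determine how this property can vary over the space of all corruption channels on a fixed vocabulary. Assume that one-way functions exist, and take any closed set of channels containing pure noise and the identity. We construct an efficiently samplable distribution on $D$ tokens with nearly exact polynomial-size denoisers at every channel in the set. At every channel outside it, all polynomial-size denoisers lose a constant number of nats per token. This lower bound also covers position-dependent corruptions whose average over positions stays away from the set.

Consequently, each continuous path that never repeats a channel is, for some data, the only path with efficient denoisers, up to retiming and averaging over positions. On that data, every polynomial-size autoregressive model with a fixed order loses a constant factor in perplexity, unless the path is the masked one. The same holds for the perplexity bound of every polynomial-size tokenwise diffusion, unless the path is itself a diffusion. The cryptographic assumption is necessary. The distributions are worst-case constructions, and efficiency refers to non-uniform circuits.

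## 1 Introduction

Discrete generative models are commonly trained to undo a corruption of their input. Autoregressive models erase a suffix, masked models erase a random subset, and discrete diffusions run a Markov chain on each token (Austin et al., 2021; Campbell et al., 2022). Building on Campbell et al. (2024) and Gat et al. (2024), Shaul et al. (2025) showed that these are special cases of a much larger family. Their kinetic-optimal velocity generates any differentiable conditional probability path, so the path can be chosen to suit the data.

This raises the question of how much of the enlarged design space is needed. With unlimited capacity and exact simulation, all paths generate the same distribution. It is therefore conceivable that a few paths, or the class of all diffusions with position-dependent schedules, can replace the rest at polynomial cost. Denoising is known to be hard for particular corruptions of particular distributions, under suitable assumptions (Section 7). Those results do not say how hardness at one corruption constrains hardness at another.

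We show that, under the standard assumption of one-way functions, there are essentially no such constraints. Our contributions, for a fixed vocabulary and polynomial-size circuits, are:

1. Every closed set of channels containing the two endpoints is exactly the set where some samplable distribution has efficient denoisers. The excess loss, summed over all $D$ tokens, is at most $D^{-c}$ on the set, for any $c$ fixed in advance, and is $\Omega(D)$ off it.
2. The lower bound holds for every product of position-dependent channels chosen in advance, and depends only on their average. One distribution thus defeats all competitors that leave the set, whether flows, diffusions or fixed autoregressive orders.
3. No continuous, injective path can be replaced on all data by a path with a different average curve. In terms of efficient denoisers, it can be replaced by diffusions exactly when it is increasing in the Blackwell order. The metric-induced path that Shaul et al. use for CIFAR-10 is not increasing.
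4. Conversely, the lower bound implies that one-way functions exist.

## 2 Background: paths, channels and denoisers

The data is $X\in\mathcal T^D$ with law $q$, where $\mathcal T=[K]$ and $K\ge2$ is fixed. Asymptotics refer to $D\to\infty$.

**Probability paths.** At each time $t$, a conditional path $p_t(y|x)$ is a *channel* $W_t$ from $\mathcal T$ to a state space. We allow any standard Borel state space, so Gaussian noise is included. A *product channel* $\mathbf W=(W^1,\dots,W^D)$ produces $Y$ by drawing $Y^i\sim W^i(\cdot|X^i)$ independently. A single channel $W$ also stands for $(W,\dots,W)$.

**The space of channels.** Feed a uniform token to $W$. Let $\nu$ be the output law, $\ell(y)$ the posterior PMF, and $\rho_W$ the law of $\ell(Y)$. Then
$$W(dy|x)=K\ell_x(y)\,\nu(dy).$$
For any $q$, the posterior of $X$ depends on $Y$ only through the vectors $\ell(Y^i)$. We therefore identify $W$ with $\rho_W$ (Blackwell, 1953).

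The resulting space $\mathcal C$ consists of the laws on the simplex whose mean is uniform. It is convex, and it is compact under the Wasserstein distance $\operatorname{dist}$ induced by the $\ell_1$ norm. Write $\bot$ for pure noise and $\top$ for the identity. A *path* is a continuous curve from $\bot$ to $\top$.

A convex combination of channels picks one at random and discloses the choice. Thus the masked path is the segment from $\bot$ to $\top$. The *average* of a product channel is
$$\overline W=\frac1D\sum_iW^i.$$

We write $W\preceq W'$ if $W$ is obtained by further corrupting the output of $W'$. By Blackwell's theorem this is the convex order on the laws $\rho_W$. It is a closed partial order and is preserved by averaging. A path is *monotone* if $W_s\preceq W_t$ for $s<t$. Equivalently, on every time grid it comes from a Markov noising process.

**Denoisers.** A *polynomial-size denoiser* $g$ applies an arbitrary feature map with polynomially many output bits to each $Y^i$. It then runs a polynomial-size Boolean circuit that outputs $D$ PMFs. Its cross-entropy loss exceeds the Bayes optimum by
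$$
\mathcal E(g;\mathbf W)=\sum_{i=1}^D\mathbb E\,\mathrm{KL}\big(\mathbb P(X^i=\cdot\,|Y)\,\|\,g^i(Y)\big).\qquad\blacktriangleright\ \text{Excess loss}
$$

**Diffusion and autoregressive models.** A *tokenwise diffusion* corrupts each token independently with its own Markov chain $X^i=Y_N^i\to\dots\to Y_0^i$, where $Y_0^i$ is constant. Its generative model is
$$R(y_{0:N})=\prod_{k,i}R_k^i(y_{k+1}^i|y_k).$$
It has polynomial size if $N$ and the state spaces are polynomial, and all transition probabilities are rationals computed by polynomial-size circuits. Its expected negative ELBO is
$$
H(q)+\mathrm{KL}\big(\operatorname{law}(Y_{0:N})\,\|\,R\big).\tag{1}
$$
An autoregressive model with a fixed order is a special case. For it, (1) is the expected negative log-likelihood.

**The assumption.** One-way functions are taken to be computable by, and secure against, polynomial-size circuits. Their existence gives pseudorandom generators of any polynomial stretch with the same security (Håstad et al., 1999).

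**Two inequalities.** Let $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over products and does not decrease under processing. When $P$ is true, maximum likelihood prefers $Q$, or ties, with probability at most $\mathrm{BC}(P,Q)$.

For PMFs $p,p'$ we also have
$$
\mathrm{KL}(p\|p')\le \mathrm{TV}(p,p')\big(1+\log(1/\min p')\big).\tag{2}
$$
Indeed, keep the terms with $p>p'$ and use $p\log(p/p')\le(p-p')(1+\log(1/p'))$.

## 3 Tractable sets of channels

**Theorem 3.1.** *Assume one-way functions exist. Let $F\subseteq\mathcal C$ be closed and contain $\bot$ and $\top$, and let $c>0$. There are distributions $q_D$ on $\mathcal T^D$, sampled exactly by polynomial-size circuits, with the following properties.*

*(i) For large $D$, every $W\in F$ has a denoiser with $\mathcal E(g;W)\le D^{-c}$. One polynomial bounds the sizes of all these denoisers.*

*Moreover, for every $\delta>0$ there is $\gamma>0$ such that the following hold for every sequence of product channels with $\operatorname{dist}(\overline W,F)\ge\delta$.*

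*(ii) Every polynomial-size sequence of denoisers has $\mathcal E(g;\mathbf W)\ge\gamma D$ for large $D$.*

*(iii) Suppose the channel outputs are strings of polynomial length, with rational likelihoods computed by polynomial-size circuits. Let $R$ be any rational PMF computed by polynomial-size circuits. Then $\mathrm{KL}(\operatorname{law}(Y)\|R)\ge\gamma D$ for large $D$, and $\mathrm{TV}(\operatorname{law}(Y),R)\to1$.*

For any data, the channels admitting polynomial-size denoisers with excess loss $o(D)$ include $\bot$ and $\top$. The theorem says that the closure of this set obeys no other restriction.

The use of the average in (ii) is unavoidable. If a mixture of channels has an efficient denoiser, then so does a typical independent assignment of its components to the positions.

To turn (i) into a sampling guarantee, we need a mild condition. A path on a finite state space containing $\mathcal T$ is *regular* if it has generating conditional velocities and a constant $C$ such that, for all $\zeta\in(0,1)$:

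- on $[0,1-\zeta]$, the velocities are bounded and Lipschitz in time, both with constant $C\zeta^{-C}$;
- $p_{1-\zeta}(x|x)\ge1-C\zeta^{1/C}$ for every token $x$.

Mixture paths with the linear scheduler are regular. So are metric-induced paths $\operatorname{softmax}(-\beta_t\mathrm d(\cdot,x))$ with $\beta_t=(t/(1-t))^a$ and $a\ge2$. In both cases one uses the kinetic-optimal velocity of Shaul et al. (2025).

**Corollary 3.2.** *Assume one-way functions exist, and let $(W_t)$ be an injective path with image $F$. There are efficiently samplable distributions $q_D$ that have polynomial-size denoisers with excess loss $o(1)$ along the entire path and satisfy the following.*

*(a) If the path is regular, the Discrete Flow Matching sampler with these denoisers reaches total variation error $D^{-2}$ in polynomially many steps. After mixing its output with the uniform law at weight $D^{-2}$, its expected negative log-likelihood is $H(q_D)+o(1)$.*

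*(b) Take any sequence of position-dependent paths with polynomial-size denoisers of excess loss $o(D)$, with size and loss bounded uniformly in time. Their average curves converge to $F$ in Hausdorff distance.*

*(c) If $(W_t)$ is not monotone, every polynomial-size tokenwise diffusion has expected negative ELBO at least $H(q_D)+\Omega(D)$. Also, every position-dependent monotone path has a time at which all polynomial-size denoisers have excess loss $\Omega(D)$.*

*(d) If $F$ is not the masked segment, every polynomial-size autoregressive model, in any fixed order, has expected negative log-likelihood at least $H(q_D)+\Omega(D)$. Its total variation distance from $q_D$ tends to $1$.*

*Proof.* Apply Theorem 3.1 to $F$, with $c$ large enough for Appendix B, which proves the first claim of (a). The second follows from (2).

For (b), part (ii) confines the average curves to shrinking neighborhoods of $F$. Every subsequential Hausdorff limit is then a connected subset of the arc $F$ containing both endpoints. It must equal $F$.

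For (c), we claim that for some $\delta>0$, every increasing sequence from $\bot$ to $\top$ with steps at most $\delta$ contains a point at distance at least $\delta$ from $F$. Otherwise take a Hausdorff limit of counterexamples as $\delta\to0$. It is connected, totally ordered, contained in $F$, and contains both endpoints. Hence $F$ is totally ordered.

The conditions $W_s\preceq W_t$ and $W_t\preceq W_s$ then partition the connected set $\{s<t\}$ into two relatively closed sets. They are disjoint by injectivity, and the first contains $(0,1)$. So the path is monotone, a contradiction. This proves the claim, and the statement about denoisers follows from (ii).

For the ELBO, list the variables of the diffusion as $Y_1^1,\dots,Y_1^D,Y_2^1,\dots$. Each prefix is the output of a product channel, and its probability under $R$ is efficiently computable. The averages of these channels increase from $\bot$ to $\top$ in steps at most $2/D$. Apply (iii) to the prefix given by the claim, then use data processing and (1).

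For (d), some point of the masked segment lies outside $F$, since an arc has no proper subarc with the same endpoints. In any order, the first $k$ tokens have average channel $(1-k/D)\bot+(k/D)\top$. Apply (iii) to a suitable prefix. ∎

A monotone path is already a diffusion and has the same denoisers. So for denoisers, (c) gives an exact criterion for when diffusions can replace an injective path. Appendix C shows that the metric-induced path with $\mathrm d(x,y)=|x-y|^p$, $p>2$ and $K\ge3$, is injective and not monotone. This covers the choice $p=3$ of Shaul et al. for CIFAR-10.

**Proposition 3.3.** *If a family sampled by polynomial-size circuits satisfies Theorem 3.1(ii) for some closed $F\neq\mathcal C$, then one-way functions exist.*

The proof is in Appendix D. The next three sections prove Theorem 3.1.

## 4 Encodings that distinguish channels

**Locks.** A *lock* of length $k$ is a pair of positive dyadic PMFs $P_+,P_-$ on $\mathcal T^k$. It stores a sign $s$ by sampling from $P_s$. A lock of length one is a *probe*.

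Let $s$ be uniform, let $Y$ be the corrupted tokens, and put $\phi(Y)=\mathbb E[s|Y]$. The *visibility* of the lock is $J=\mathbb E\phi^2$. With $\mu=(P_++P_-)/2$ and $v=(P_+-P_-)/2$,
$$
J(W^1,\dots,W^k)=K^k\int\frac{\langle v,\ell^1\otimes\dots\otimes\ell^k\rangle^2}{\langle\mu,\ell^1\otimes\dots\otimes\ell^k\rangle}\prod_i\rho_{W^i}(d\ell^i).\tag{3}
$$
Hence $J$ is continuous, and affine in each channel. The two conditional output laws have Bhattacharyya coefficient $B=\mathbb E\sqrt{1-\phi^2}$, so
$$
1-J\le B\le\sqrt{1-J}.\tag{4}
$$

**Lemma 4.1.** *Any two distinct channels give different visibility to some probe.*

*Proof.* Suppose all probes agree on $\rho$ and $\rho'$. By density and scaling, the integrals of $\langle v,\ell\rangle^2/\langle\mu,\ell\rangle$ agree for every positive PMF $\mu$ and every $v$ with zero sum. Set $\mu=K^{-1}\mathbf 1+\varepsilon v$ and expand in $\varepsilon$. All moments of $\langle v,\ell\rangle$ of order at least two agree, and both first moments vanish. This bounded variable therefore has the same law under $\rho$ and $\rho'$. Since $\sum_x\ell_x=1$, the Cramér–Wold theorem gives $\rho=\rho'$. ∎

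**Lemma 4.2.** *Let $\mathcal A,\mathcal B\subseteq\mathcal C$ be nonempty and compact. Suppose each $(W,W')\in\mathcal A\times\mathcal B$ has a probe with $J(W)>J(W')$. Then for every $\eta>0$, some lock has $J\ge1-\eta$ on $\mathcal A$ and $J\le\eta$ on $\mathcal B$.*

*Proof.* The AND of several locks stores in them random signs whose product is $s$. Its visibility is $\prod_iJ_i$. Their OR stores $s$ independently in each. By (4) and multiplicativity of $B$,
$$
1-J_{\rm OR}\le\prod_i\sqrt{1-J_i},\qquad J_{\rm OR}\le1-\prod_i(1-J_i)^2\le2\sum_iJ_i.
$$
For a pair $(W,W')$ and its probe, choose $J(W')<\theta_0<\theta<\theta_1<J(W)$. Take the OR of $\lceil\theta^{-h}\rceil$ copies of the AND of $h$ copies of the probe. As $h\to\infty$, its visibility tends to $1$ uniformly on $\{J>\theta_1\}$, and to $0$ uniformly on $\{J<\theta_0\}$.

For fixed $W$, finitely many sets of the second kind cover $\mathcal B$. The AND of the corresponding locks has visibility tending uniformly to $1$ near $W$ and to $0$ on $\mathcal B$. Cover $\mathcal A$ by finitely many such neighborhoods, take the OR, and let $h$ be large. ∎

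**Blocks.** Locks have constant length and constant error. We reduce the error at constant rate with a coset code, short enough for exact inference by enumeration.

Fix $\eta=2^{-82}$. Let $b$ be the least multiple of $3$ with $2^b\ge D^{c+4}$. Choose binary linear codes $C_0\subset C_1$ of length $b$ and dimensions $b/3$ and $2b/3$, such that $C_1$ and $C_0^\perp$ both have distance greater than $b/20$. A random pair works for large $b$: at most $2^{0.29b}$ words have weight at most $b/20$, and each nonzero word belongs to each of these two codes with probability at most $2^{-b/3}$.

A *block* stores a message of $b/3$ signs. The message selects a coset of $C_0$ in $C_1$. We draw a uniform word from that coset and store its $b$ coordinates, as signs, in independent copies of a lock. Define
$$
\Psi(x)=\sum_{S\subseteq[b],\ |S|>b/20}\ \prod_{l\in S}\sqrt{x_l}.
$$

**Lemma 4.3.** *Observe a block through a product channel, and let $J_1,\dots,J_b$ be the visibilities of its locks.*

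*(a) Maximum likelihood recovers the codeword with error probability at most $\Psi(1-J_1,\dots,1-J_b)$.*

*(b) For every message, the output law is within total variation $\Psi(J_1,\dots,J_b)$ of the reference law obtained by storing $b$ independent uniform signs.*

*Proof.* Part (a) is a union bound over $C_1$, using (4). For (b), the density relative to the reference law is
$$
\mathbb E_s\prod_l(1+s_l\phi_l)=\sum_{S\in C_0^\perp}\pm\prod_{l\in S}\phi_l,
$$
where words are identified with their supports. The empty word contributes $1$. Every other term has $L^1$ norm at most $\prod_{l\in S}\sqrt{J_l}$. ∎

Since $\Psi$ has at most $2^b$ terms, for large $D$ we have
$$
\Psi(x)\le2^{-b}\quad\text{if }x\in[0,1]^b\text{ and at most one }x_l\text{ exceeds }\eta,\tag{5}
$$
$$
\mathbb E\Psi(x)\le2^{-b}\quad\text{if the }x_l\ge0\text{ are independent with means at most }2\eta.\tag{6}
$$

## 5 The data distribution and its denoisers

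### 5.1 Construction

**Isolating a channel.** Fix $W_*\notin F$. Some probe, which we call the *payload probe*, satisfies $0<J(W_*)<J(\top)$. To see this, take a uniform token $X$ and consider the mean-zero functions $f$. Those with $\mathbb E[f(X)|Y]=0$ form a proper subspace because $W_*\ne\bot$. Those with $\mathbb E[f(X)|Y]=f(X)$ form a proper subspace because $W_*\ne\top$. Choose a small $f$ outside both, and approximate $(1\pm f)/K$ by dyadic PMFs.

By Lemma 4.1, each $W\in F$ has a probe and a threshold strictly between $J(W)$ and $J(W_*)$. Choose a closed ball around $W$ that stays strictly on the side of $W$. Finitely many of these balls cover $F$. Intersecting them with $F$ and grouping them by side gives compact sets with $F=F^-\cup F^+$, where $F^-$ comes from the balls below their thresholds. Necessarily $\bot\in F^-$ and $\top\in F^+$.

Let $U$ be a sufficiently small closed ball around $W_*$. Lemma 4.2 gives two locks, and continuity gives $\alpha>0$, such that
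$$
\begin{aligned}
&J\ge1-\eta\text{ on }U,\quad\ \ J\le\eta\text{ on }F^- &&\blacktriangleright\ \text{Pad lock}\\
&J\ge1-\eta\text{ on }F^+,\quad J\le\eta\text{ on }U &&\blacktriangleright\ \text{Seed lock}\\
&\alpha\le J\le J(\top)-\alpha\text{ on }U &&\blacktriangleright\ \text{Payload probe}
\end{aligned}\tag{7}
$$
Let $U^\circ$ be the concentric open ball of half the radius. Countably many such balls $U_1^\circ,U_2^\circ,\dots$ cover $\mathcal C\setminus F$. None of these choices depends on $D$.

**Traps.** Let $n$ be the least multiple of $b/3$ that is at least $\sqrt D$. Let $k_j$ be the length of the pad lock for $U_j$. Let $m=m_j$ be the largest multiple of $b/3$ not exceeding $2^{-j-2}D/(3k_j+1)$. Take a pseudorandom generator from $n$ signs to $D$ signs, and let $G$ be its first $m$ outputs.

*Trap $j$* draws a uniform seed $a\in\{\pm1\}^n$ and an independent uniform pad $r\in\{\pm1\}^m$. It fills three groups of token slots:

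> 1) Store $a$ in blocks built from the seed lock.
>
> 2) Store $r$ in blocks built from the pad lock.
>
> 3) Store each sign of the payload $z=r\odot G(a)$ in one token, using the payload probe.

On $F^-$ the pad is hidden, so the payload looks truly random. On $F^+$ the seed is visible, so $G(a)$ can be computed. On $U_j$ the pad is visible and the seed blocks are unreadable. There the observations nearly determine the payload, but an efficient denoiser cannot exploit this.

**Keys.** Include trap $j$ when both $2^j$ and the bit length of the tables of its locks and probe are at most $\log D$. Every fixed trap is eventually included, with $m_j=\Theta(D)$. For large $D$, the included traps occupy at most $D/2$ slots. Call the remaining slots *markers*.

A *key* consists of a bijection from slots to positions and a token for each marker. Given a key, we generate $X$ by sampling the traps independently, filling in the markers, and applying the bijection.

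Let $M\in[D^2,2D^2)$ be a power of two. The distribution $q_D$ uses a uniform key $\omega$ from a fixed list of $M$ keys, chosen in Proposition 6.1. It is sampled exactly by a polynomial-size circuit.

### 5.2 Proof of Theorem 3.1(i)

Fix $W\in F$ and a position $i$. We approximate the joint density of $(X^i,Y)$ in $L^1$ by an efficiently computable subprobability density. First fix a key and consider one trap.

*Suppose $W\in F^+$.* Decode the seed blocks to obtain $\hat a(y)$. Use the joint density restricted to the event $a=\hat a(y)$. Its $L^1$ error is the decoding error, which is at most $2^{-b}$ per block by Lemma 4.3 and (5).

Given $a$, the trap splits into independent pieces. Each is a seed block, or a pad block with its $b/3$ payload tokens. The likelihood of each piece is a sum over at most $2^b$ codewords, so the density is computable in polynomial size.

*Suppose $W\in F^-$.* Replace every pad block by its reference law. Disclosing $X^i$ affects at most one lock. By Lemma 4.3 and (5), the replacement therefore costs at most $2^{-b}$ in total variation per block. Afterwards $z$ is uniform and independent of the seed and pad slots. The trap again splits into pieces that can be enumerated.

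Multiply these approximations over traps, include the exact marker likelihoods, and average over the $M$ keys. The feature maps supply $\ell(Y^i)$ to $D^2$ bits. This changes each density by at most $DK^D2^{-D^2}$ and has a negligible effect on decoding errors. We obtain a nonnegative function $h(x,y)$ within
$$\varepsilon=3D2^{-b}$$
of the true joint density $p(x,y)$ in $L^1$.

Normalize $h$ over $x$, using the uniform PMF if it vanishes. Since
$$
p(y)\,\|p(\cdot|y)-h(\cdot|y)\|_1\le2\|p(\cdot,y)-h(\cdot,y)\|_1,
$$
the expected total variation error is at most $\varepsilon$. Mix with the uniform PMF at weight $\varepsilon$, apply (2), and sum over $i$:
$$
\mathcal E(g;W)\le2D\varepsilon\big(1+\log(K/\varepsilon)\big)\le D^{-c}
$$
for large $D$. All size bounds are independent of $W$. ∎

## 6 Lower bounds for position-dependent corruptions

Fix a trap $j$. Let $P_\omega$ be the law of the construction and its observations under key $\omega$. Let $Q_\omega$ be the same law, except that the payload of trap $j$ is replaced by independent uniform signs.

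A competitor may choose its channels with full knowledge of the list of keys. The next result says that it still acts like its average on most keys.

**Proposition 6.1.** *The lists of keys can be chosen so that the following holds. For every $j$ there is $\beta>0$ such that, for large $D$, every product channel with $\overline W\in U_j^\circ$ has a set $\mathcal G$ of at least $(1-3D^{-1/4})M$ keys with these properties.*

*(a) For $\omega\in\mathcal G$, the bounds of Lemma 4.3(a) for the pad blocks of trap $j$ and of Lemma 4.3(b) for its seed blocks sum to at most $1/D$.*

*(b) For $\omega\in\mathcal G$, let $J_l$ be the visibility of payload slot $l$. The mean of $J_l$ lies in $[\alpha/2,J(\top)-\alpha/2]$ over $[m]$, and also over every set $\{l:G(a)_l\ne G(a')_l\}$ of size at least $D^{3/4}$.*

*(c) One decoder $\hat\omega(Y)$ has error probability at most $e^{-\beta D}$ under both $P_\omega$ and $Q_\omega$, for every $\omega\in\mathcal G$.*

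The proof is in Appendix A. The compact set $\{W:\operatorname{dist}(W,F)\ge\delta\}$ is covered by finitely many $U_j^\circ$. It therefore suffices to prove (ii) and (iii) when $\overline W\in U_j^\circ$ for one fixed $j$.

Let $P$ and $Q$ be the averages of $P_\omega$ and $Q_\omega$ over $\mathcal G$. The law $P$ is within $o(1)$ of the true law in total variation. Let $\sigma$ collect the seeds of all other traps. It consists of $o(D)$ uniform signs.

**Lemma 6.2.** *Polynomial-size circuits given $\omega$, $\sigma$, the clean payload tokens of trap $j$, and tokenwise features of $Y$ distinguish $P$ from $Q$ with advantage $o(1)$.*

*Proof.* In $P$, replace the content of the seed blocks by an independent seed. This costs at most $2/D$ in total variation, by Proposition 6.1(a). The original seed now enters only through $G(a)$, and replacing $G(a)$ by a uniform string gives $Q$.

The last two experiments can be simulated from the challenge string. Sample in advance an output $y_{i,x}\sim W^i(\cdot|x)$ for every $i$ and $x$, and set $Y^i=y_{i,X^i}$. By averaging, fix this table and all other randomness without reducing the advantage. Only the features of the table entries need to be stored. The result is a polynomial-size distinguisher for $G$, so its advantage is negligible. ∎

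### 6.1 Proof of Theorem 3.1(ii)

**The value of one sign.** For the payload probe put $f=v/\mu$, so that $|f|<1$ and $P_s=\mu(1+sf)$. Consider one slot with a uniform sign. Then $\phi=\mathbb E[f(X)|Y]$. With $V=\operatorname{Var}(f(X)|Y)$, Bayes' rule gives
$$
\mathbb E[f(X)|Y,s]=\phi+\frac{sV}{1+s\phi}.
$$
Without the sign, the least mean squared error for $f(X)$ in slot $l$ is $e_l=\mathbb EV=J(\top)-J_l$. Knowing the sign lowers it by
$$
\mathbb E\frac{V^2}{1-\phi^2}\ge e_l^2.\tag{8}
$$

For a predictor $h(Y)\in[-1,1]^D$, define
$$
L(h)=\mathbb E\sum_{i\in S(\hat\omega(Y))}\big(f(X^i)-h^i(Y)\big)^2,
$$
where $S(\omega)$ is the set of payload positions and the expectation is under the true law. Replacing $\hat\omega$ by $\omega$, and the true law by $P$, changes $L$ by $o(D)$.

**Efficient predictors.** Let $\hat g^i=\sum_xg^i(x)f(x)$. Under $Q_\omega$, each payload pair $(X^i,Y^i)$ is independent of all other observations. Its mean squared error is therefore at least $e_l$. Apply Lemma 6.2 to the normalized sum of squared errors over $S(\omega)$. This gives
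$$
L(\hat g)\ge\mathbb E_{\omega\in\mathcal G}\sum_le_l-o(D).\tag{9}
$$

**An inefficient predictor.** Decode the key and then the pad. Both are correct with probability $1-o(1)$. Next choose $\hat z$ among the $2^n$ strings $r\odot G(a')$, by maximum likelihood on the payload observations.

By (4) and Proposition 6.1(b), a candidate at distance at least $D^{3/4}$ from $z$ beats or ties $z$ with probability at most $\exp(-\alpha D^{3/4}/4)$. Since $n=O(\sqrt D)$, a union bound shows that $\hat z$ has fewer than $D^{3/4}$ errors with probability $1-o(1)$.

In slot $l$, let $h$ be the one-slot conditional mean with sign $\hat z_l$. Each true sign $z_l$ is uniform, so (8) gives
$$
L(h)\le\mathbb E_{\omega\in\mathcal G}\sum_l(e_l-e_l^2)+o(D).\tag{10}
$$

**Comparison.** Let $h_*^i=\mathbb E[f(X^i)|Y]$. The set $S(\hat\omega)$ is a function of $Y$, so $h_*$ minimizes $L$. Pinsker's inequality and orthogonality give
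$$
2\mathcal E(g;\mathbf W)\ge\mathbb E\sum_{i\in S(\hat\omega)}(h_*^i-\hat g^i)^2=L(\hat g)-L(h_*)\ge L(\hat g)-L(h).
$$
By Proposition 6.1(b) and Cauchy–Schwarz, $\sum_le_l^2\ge\alpha^2m/4$. Combining (9) and (10) yields
$$\mathcal E(g;\mathbf W)\ge\alpha^2m/8-o(D)=\Omega(D).\qquad∎$$

### 6.2 Proof of Theorem 3.1(iii)

Use the key $\hat\omega(Y)$ to decode a pad $\hat r$ and to compute the one-slot means $\phi_l$ of the payload. Let $A$ be the event that
$$
\sum_l\hat r_l\,G(a')_l\,\phi_l\ge\alpha m/4\quad\text{for some }a'\in\{\pm1\}^n.
$$
Under $P_\omega$ and given $z$, the variables $z_l\phi_l$ computed with the true key are independent, with means $J_l$. These means sum to at least $\alpha m/2$. Taking $a'=a$ shows that $P(A)\to1$.

Under $Q_\omega$, the $\phi_l$ computed with the true key are independent, centered, and independent of the pad observations. Hoeffding's inequality gives
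$$
Q(A)\le e^{-\beta D}+2^ne^{-\alpha^2m/32}=e^{-\Omega(D)}.\tag{11}
$$

The likelihood $Q(y|\sigma)$ is computable in polynomial size, because given $\sigma$ and the key every trap splits into the pieces of Section 5.2. By Markov's inequality, the efficient test
$$R(Y)\le D\,Q(Y|\sigma)$$
passes with probability at least $1-1/D$ under $Q$. By Lemma 6.2, it passes with probability $1-o(1)$ under $P$.

Since $Q(y|\sigma)\le2^{|\sigma|}Q(y)$, the event
$$A'=A\cap\{R(Y)\le D2^{|\sigma|}Q(Y)\}$$
has true probability $1-o(1)$. By (11), $R(A')\le e^{-\Omega(D)}$, at a rate independent of $R$ and $\mathbf W$. This proves the total variation claim. Data processing gives
$$
\mathrm{KL}(\operatorname{law}(Y)\|R)\ge(1-o(1))\log\frac1{R(A')}-\log2=\Omega(D).\qquad∎
$$

## 7 Related Work

**Choosing the corruption.** The design space studied here, its velocities and its sampler are those of Shaul et al. (2025). Casado Noguerales et al. (2026) show that the optimal diffusion ELBO does not depend on the noising process, and attribute observed differences to capacity and trainability. Our theorem describes how far capacity alone can go. Tsui et al. (2026) treat autoregression and diffusion as monotone schedules with one corruption level per coordinate.

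**Hardness of denoising.** Ghio et al. (2024) use statistical physics to locate hard phases along Gaussian and autoregressive paths. Montanari and Vu (2025) exhibit a samplable distribution with an intractable Gaussian drift, under a conjectured information-computation gap. Kim et al. (2025) show that masked training can include hard subproblems that a good order avoids. Lin et al. (2021) prove computational limitations of autoregressive models, and Gupta et al. (2024) derive hardness of posterior sampling from one-way functions. These works concern specified corruptions. Theorem 3.1 prescribes the easy and hard channels simultaneously over the whole space.

**Sampling steps.** Xun and Price (2026) prove query lower bounds for Gaussian diffusion. Chen and Wang (2026) separate masked diffusion from uniform and Gaussian diffusion by a polynomial factor in oracle calls. Our separations concern the size of the denoiser and persist for any polynomial number of steps.

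**Tools from information theory.** Hiding a message from one channel while revealing it through another is the wiretap problem (Wyner, 1975; Csiszár and Körner, 1978), and our blocks use Wyner's coset coding. Quadratic functionals of the form (3) characterize the less-noisy order (Makur and Polyanskiy, 2018). The operations in Lemma 4.2 are those of Sahai and Vadhan (2003). Random permutations, and their reduction to polynomially many keys, come from Ahlswede's work on arbitrarily varying channels (1978, 1986). Here the short list also keeps the posterior computable.

## 8 Conclusion

Assuming one-way functions, any closed set of channels containing the two endpoints can be the set on which some data has efficient denoisers. Leaving that set then costs a constant number of nats per token. In the worst case, therefore, the freedom to fit the path to the data cannot be recovered from masks, diffusions or a choice of order.

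The distributions are engineered, and the constants are small. We have not shown that gradient descent finds the efficient denoisers. The lower bounds do not cover orders chosen adaptively from the generated tokens, or corruptions that couple positions. Except for autoregression, they bound training objectives: a network far from the posterior could still be used to produce good samples.

## A Choosing the keys

We prove Proposition 6.1. For each $D$, draw $M$ independent keys, each with a uniform bijection and independent uniform marker tokens. Fix $j$.

**A finite net.** For every $\varepsilon>0$ there is a finite set $\mathcal N$ of stochastic matrices with this property: every channel $W$ has some $V\in\mathcal N$ with $\operatorname{dist}(W,V)\le\varepsilon$, such that a quantization of $W$ is entrywise at most $(1+\varepsilon)V$.

To construct it, partition the simplex into finitely many cells of diameter at most $\varepsilon/2$, and report the cell containing $\ell(y)$. This moves $W$ by at most $\varepsilon/2$ and gives a stochastic matrix $V'$ of fixed shape. For positive $V$, the sets
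$$\{V':V'<(1+\varepsilon)V,\ \operatorname{dist}(V',V)<\varepsilon/2\}$$
form an open cover of the compact set of such matrices. Take a finite subcover.

Define the continuous affine functional
$$
\Lambda(W)=\int K^{-1}\Big(\sum_x\sqrt{\ell_x}\Big)^2\rho_W(d\ell).
$$
By Cauchy–Schwarz, $\Lambda\le1$, with equality only at $\bot$. Choose $\beta>0$ with $\Lambda\le e^{-16\beta}$ on $U_j$.

Choose $\varepsilon\le\beta$ smaller than half the radius of $U_j$. By uniform continuity, we may also require that passing to the net changes the visibilities of the two locks by at most $\eta$, and that of the probe by at most $\alpha/4$. Every $\mathbf W$ with $\overline W\in U_j^\circ$ then has a net approximation $\mathbf V\in\mathcal N^D$ with $\overline V\in U_j$. Fix such a $\mathbf V$.

**Properties (a) and (b).** Under $\mathbf V$, give each pad lock the value $x_l=1-J_l+\eta$ and each seed lock the value $x_l=J_l+\eta$. These dominate the arguments of $\Psi$ for every $\mathbf W$ approximated by $\mathbf V$.

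If the positions of a block were drawn with replacement, its $x_l$ would be independent. Their means would be at most $2\eta$, by (3) and (7). A block has $O(\log D)$ slots, so sampling without replacement has density at most $2$ relative to sampling with replacement. By (6) and Markov's inequality, the sum of $\Psi(x)$ over all blocks exceeds $1/D$ with probability at most $2D^22^{-b}$.

For each set in (b), the mean visibility under $\mathbf V$ is within $\alpha/4$ of $J(\overline V)$, except with probability $2\exp(-\alpha^2D^{3/4}/8)$. This is Hoeffding's inequality for sampling without replacement. There are at most $4^n+1=e^{O(\sqrt D)}$ such sets.

Thus a random key passes both tests with probability at least $1-D^{-1/4}$. Passing implies (a) and (b) for every $\mathbf W$ approximated by $\mathbf V$. By Hoeffding's inequality over the keys, more than $2D^{-1/4}M$ keys fail with probability at most $e^{-2D^{3/2}}$.

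**Property (c).** Let $H_\omega$ be the law of $Y$ under $(P_\omega+Q_\omega)/2$, with channels $\mathbf V$. Take two different entries $\omega,\omega'$ of the list. Condition on $\omega$ and on the marker positions $S$ of $\omega'$.

On $S$, the law $H_{\omega'}$ is $\prod_{i\in S}V^i(\cdot|\xi^i)$, where the markers $\xi^i$ are independent and uniform. Restricting to $S$ and using Cauchy–Schwarz,
$$
\mathbb E_\xi\,\mathrm{BC}(H_\omega,H_{\omega'})
\le\sum_{y_S}\sqrt{H_\omega(y_S)}\prod_{i\in S}\frac1K\sum_x\sqrt{V^i(y^i|x)}
\le\prod_{i\in S}\sqrt{\Lambda(V^i)}.
$$
The set $S$ is uniform, with size at least $D/2$. By the inequalities of Maclaurin and Jensen, the expectation of the last product is at most $\Lambda(\overline V)^{D/4}\le e^{-4\beta D}$.

Join two keys if their coefficient exceeds $e^{-3\beta D}$. Each edge has probability at most $e^{-\beta D}$, and vertex-disjoint edges are independent. Hence a matching of size $k=\lceil\sqrt D\rceil$ exists with probability at most
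$$M^{2k}e^{-\beta Dk}=e^{-\Omega(D^{3/2})}.$$
If none exists, delete the endpoints of a maximal matching, along with the keys that failed the earlier tests. Let $\mathcal G$ be the remainder. It has the required size and spans no edges.

For any $\mathbf W$ approximated by $\mathbf V$, quantization and entrywise domination bound each coefficient within $\mathcal G$ by
$$(1+\varepsilon)^De^{-3\beta D}\le e^{-2\beta D}.$$
Maximum likelihood among the mixtures therefore errs with probability at most $2Me^{-2\beta D}\le e^{-\beta D}$, under either $P_\omega$ or $Q_\omega$.

**All channels and traps.** A union bound over $\mathbf V$ gives failure probability $|\mathcal N|^De^{-\Omega(D^{3/2})}$, which is summable in $D$. By Borel–Cantelli, almost surely the conclusion holds for all large $D$. There are countably many traps, so one choice of lists works for all of them. ∎

## B Sampling along a regular path

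At time $t$, the sampler of Shaul et al. (2025) draws $\hat X^i\sim g_t^i(Y)$ independently. It then moves token $i$ according to $\delta_{Y^i}+h\,u_t(\cdot,Y^i|\hat X^i)$. Run it from the source distribution to time $1-\zeta$, and put $L=C\zeta^{-C}$. We may assume $C\ge1$ and take $DLh$ small.

Given $X$, the true process consists of independent conditional chains. Its transition over a step $h$ equals the identity plus $h$ times the sum of the token velocities, up to $O(D^2L^2h^2)$ in total variation. After averaging over $X$ given $Y$, the first-order term depends only on the posterior marginals. The sampler has the same expansion with $g_t$ in their place.

By Pinsker's inequality and Cauchy–Schwarz, one step started from the true marginal has error $O(D^2L^2h^2+LhD^{(1-c)/2})$. Markov kernels contract total variation, so these errors add. Including the stopping error, the total is
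$$
O\big(D^2L^2h+LD^{(1-c)/2}+D\zeta^{1/C}\big).
$$
Set $\zeta=D^{-4C}$, then choose $c$ large and $h$ a small enough inverse polynomial. The error is below $D^{-2}$ for large $D$. Rounding the transition probabilities to $D$ bits has a negligible effect, and any remaining non-token states can be mapped to a fixed token.

## C Metric-induced paths with exponent above two

Let $K\ge3$ and $\mathrm d(x,y)=|x-y|^p$ with $p>2$. Let $W_\beta$ be the row normalization of the symmetric matrix $A_\beta=(e^{-\beta\mathrm d(x,y)})_{x,y}$.

**The path is not monotone.** For $w=(1,-2,1,0,\dots,0)$,
$$
w^\top A_\beta w=6-8e^{-\beta}+2e^{-2^p\beta}=(8-2^{p+1})\beta+O(\beta^2),
$$
which is negative for small $\beta>0$. Since $A_\beta\to I$ as $\beta\to\infty$, the matrix is singular at some $\beta_*>0$. Its determinant is analytic and not identically zero, so it has full rank at some $\beta<\beta_*$. Further corruption cannot increase rank. Hence $W_\beta\not\preceq W_{\beta_*}$.

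**The path is injective.** The symmetrized KL divergence between rows $1$ and $K$ depends only on $\rho_{W_\beta}$. It equals
$$
\beta\big(\mathbb E_{W_\beta(\cdot|1)}\psi-\mathbb E_{W_\beta(\cdot|K)}\psi\big),\qquad\psi(y)=\mathrm d(y,K)-\mathrm d(y,1).
$$
The bracket vanishes at $\beta=0$. Its derivative is
$$-\operatorname{Cov}_{W_\beta(\cdot|1)}\big(\psi,\mathrm d(\cdot,1)\big)+\operatorname{Cov}_{W_\beta(\cdot|K)}\big(\psi,\mathrm d(\cdot,K)\big).$$
This is positive, because $\psi$ and $\mathrm d(\cdot,K)$ strictly decrease while $\mathrm d(\cdot,1)$ strictly increases. The divergence is therefore strictly increasing in $\beta$, and it is infinite only at the endpoint $\top$.

## D Necessity of one-way functions

We prove Proposition 3.3. Finite dyadic channels are dense in $\mathcal C$, so choose one outside $F$. Let $\varphi$ map the random bits of the sampler and of this channel to $Y$.

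We use the following theorem of Impagliazzo and Luby (1989). Let $\varphi$ be efficiently computable and let $U$ be uniform. Suppose that for every efficient randomized $I$, the laws of $(U,\varphi(U))$ and $(I(\varphi(U)),\varphi(U))$ are eventually separated in total variation by a fixed inverse polynomial. Then one-way functions exist.

If one-way functions do not exist, some polynomial-size $I$ therefore achieves distance at most $1/D$ for infinitely many $D$. Run it $D$ times on $Y$, recover a clean sequence from each output, and form the empirical token marginals. Each has expected total variation error $O(D^{-1/2})$.

Mix these marginals with the uniform PMF at weight $1/D$, and fix the randomness by averaging. By (2), the resulting denoiser has excess loss $O(\sqrt D\log D)$ for infinitely many $D$. This contradicts (ii). ∎
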